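\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Real-Time Equivalence Theorem\\ for Finite Games in Intrinsic Form}
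\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A game in intrinsic form can be solvable, meaning that strategies always determine a unique outcome, although no agent can move first. We determine which finite games in intrinsic form can be played in ordinary time, in the following sense. An umpire questions participants, drawn from unknown mixed strategies with full support, and groups them into plays afterwards. The plays must be independent and identically distributed, and only a vanishing fraction of the participants may be left over.
First, we prove that every deterministic umpire who meets these two requirements is running a solvable game.
Second, we prove that a finite game can be run in this way, by a possibly randomizing umpire, if and only if it is solvable and each player, against fixed strategies of the others, faces a lottery over decision trees. No time order common to the players is needed.
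Third, for finite solvable games with perfect recall, we obtain a deterministic umpire whose backlog does not grow. His protocol defines an undiscounted overlapping-generations game whose stationary equilibria, for any positive trembles, are exactly the equilibria of the original game with the same trembles.
\end{abstract}

\section{Introduction}

A game tree, in the sense of Kuhn~\cite{Kuhn}, serves two purposes. It attaches an outcome to every profile of strategies, and it tells an umpire whom to call next. Witsenhausen~\cite{W71,W75} separated the two. In his intrinsic model, the first property is \emph{solvability} and the second is \emph{causality}. He proved that causality implies solvability, and found a solvable model with three agents in which nobody can be called first.

Heymann, De~Lara and Chancelier~\cite{HDC20} built a representation of games on this model, the W-games, and proved Kuhn's equivalence theorem for the finite causal ones. In~\cite{HDC22}, they extended it to continuous decision sets and proved a converse. They point to noncausal solvable models as a way in which W-games go beyond trees, and they name the embedding of W-games into trees and the study of subgame perfection as further directions.

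This leaves open whether a noncausal game describes anything that can happen. A single play ends in deadlock, with each remaining agent waiting for another (see~\cite{AT}). The same objects have appeared in physics, as the classical case~\cite{BW} of processes without causal order~\cite{OCB}. There, they are interpreted by means of time travel~\cite{BCRWZ} or of variables that are delocalized in time~\cite{WBO}.
\medskip

In this paper, we keep ordinary time and let each player stand for a population. Usually, members of the populations are matched first and move afterwards. We allow them to move before they are matched. In Witsenhausen's example, each of the three agents has two possible signals. The umpire recruits six participants, one for each agent and signal, and collects their decisions. These form a profile of pure strategies, which has a unique outcome. The three participants whose signals occur in this outcome are grouped into a play and replaced by newcomers. The three others stay, bound by their answers, and the process repeats. No answer is discarded, and every signal is correct in the play where it is used. It turns out that the successive plays are independent and have exactly the law of the noncausal game.

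We characterize all that can be done in this way with finite sets. Call a protocol \emph{memoryless} if its plays are independent and identically distributed, and \emph{lean} if the fraction of unmatched participants tends to zero. Both properties are required for all populations with full support, which the umpire does not know. We prove three results.

The first is a rigidity theorem (Theorem~\ref{th:rigidity}). A deterministic protocol that is lean and memoryless is always running a solvable W-game. If the umpire may randomize, the protocol is running a logically consistent process in the sense of~\cite{BW}. Thus solvability, which is an axiom in~\cite{W71}, and multilinearity, which is an axiom in~\cite{BW}, follow from two conditions on a procedure in ordinary time.

The second is the equivalence theorem (Theorem~\ref{th:main}). A finite W-game is run by some lean and memoryless protocol, possibly randomized, if and only if it is solvable and every player is \emph{subjectively causal}: against fixed strategies of the others, what happens to her could be produced by a randomly drawn decision tree. Neither causality nor perfect recall is assumed. Causality is the special case in which nobody is ever left waiting at the end of a play.

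The third concerns incentives in finite solvable games with perfect recall (Theorem~\ref{th:equilibria}). Our protocol then defines an infinite game in extensive form. With positive trembles and no discounting, its stationary equilibria are the equilibria of the W-game, even when all past plays are public.
\medskip

To our knowledge these results are new, but several tools are borrowed. Redrawing only the variables that have been used is familiar from the algorithmic local lemma~\cite{MT}, and its exactness in Lemma~\ref{le:table} is the principle behind partial rejection sampling~\cite{GJL}. The first step of the rigidity proof is the change of measure of Stein's lemma. Our construction without perfect recall uses Le~Cam's Gaussian comparison of experiments~\cite{LeCam}. It also uses two ideas on the simulation of coins of unknown bias: approximation from below~\cite{NP}, and rejection sampling from a certificate of positivity~\cite{MP}.

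Sect.~\ref{se:games} recalls finite W-games and defines subjective causality. Sect.~\ref{se:protocols} introduces protocols and proves the rigidity theorem. Sect.~\ref{se:main} proves the equivalence theorem, and Sect.~\ref{se:equilibria} deals with equilibria. Appendix~\ref{se:appendix} states two classical results that we use. We write ``she'' for players and participants, and ``he'' for agents and for the umpire.

\section{Finite games in intrinsic form}
\label{se:games}

We fix notation in~\S\ref{ss:games} and recall solvability and causality in~\S\ref{ss:solvability}. In~\S\ref{ss:subjective}, we turn to two properties of a single player.

\subsection{W-games, slots and records}
\label{ss:games}

\begin{definition}[adapted from \cite{W71,HDC20}]
A \emph{finite W-game} consists of
\begin{itemize}
\item a finite set $\A$ of \emph{agents}, partitioned into nonempty sets $\A^p$, one for each \emph{player} $p\in P$;
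\item a finite set $\Omega$ of \emph{states of Nature}, with a probability $\nu$ of full support;
\item for each agent $a$, nonempty finite sets $\U_a$ of \emph{decisions} and $Z_a$ of \emph{signals};
\item for each agent $a$, a mapping $\zeta_a:\HH\to Z_a$, where $\HH=\Omega\times\prod_{b\in\A}\U_b$ is the set of \emph{configurations} $h=(h_\emptyset,(h_b)_{b\in\A})$.
\end{itemize}
\end{definition}

The information field of agent $a$ is the field generated by $\zeta_a$, and every field over $\HH$ arises in this way. Payoffs will not be needed before Sect.~\ref{se:equilibria}.

A \emph{slot} is a pair $s=(a,z)$ with $z\in Z_a$, and $N$ denotes the number of slots. A configuration $h$ \emph{uses} the slots $(a,\zeta_a(h))$, for $a\in\A$. A \emph{pure strategy} $\lambda^p$ of player $p$ assigns a decision $\lambda_s\in\U_a$ to every slot $s=(a,z)$ with $a\in\A^p$. A \emph{mixed strategy} $\mu^p$ is a probability on her pure strategies.

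A \emph{history} of player $p$ is a family $c=(z_a,u_a)_{a\in\A^p}$ of signals and decisions. The strategy $\lambda^p$ \emph{agrees} with $c$ if $\lambda_{(a,z_a)}=u_a$ for all $a\in\A^p$. A \emph{record} $r=(\omega,(c^p(r))_{p\in P})$ consists of a state and of one history for each player. A pure profile agrees with $r$ if each of its strategies agrees with the corresponding history. Given a mixed profile $\mu$, we define a vector $x=x(\mu)$ by
\begin{equation}
x_c=\mu^p\{\lambda^p\,;\ \lambda^p\text{ agrees with }c\},
\qquad\text{and we put}\qquad
x^r=\prod_{p\in P}x_{c^p(r)}.
\end{equation}
Slots, strategies, histories and records do not involve the mappings $\zeta_a$. We identify a configuration $h$ with the record $(h_\emptyset,(\zeta_a(h),h_a)_{a\in\A})$. So the configurations are the records in which all signals are correct.

\subsection{Solvability and causality}
\label{ss:solvability}

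A \emph{solution} for a state $\omega$ and a pure profile $\lambda$ is a configuration with state $\omega$ that agrees with~$\lambda$. The game is \emph{solvable} if every pair $(\omega,\lambda)$ has exactly one solution. In that case, the outcome of a mixed profile $\mu$ has the law
\begin{equation}
\label{eq:Q}
\QQ_\mu(h)=\nu(h_\emptyset)\,x^h,\qquad x=x(\mu).
\end{equation}
The game is \emph{causal} if the agents can be called one at a time, in such a way that the identity and the signal of the next agent are functions of the state and of the decisions made so far. This is the finite form of Witsenhausen's condition on configuration-orderings.

Both parts of the next lemma are known; see~\cite{BCRWZ} and \cite[Proposition~6]{HDC22}.

\begin{lemma}
\label{le:basic}
Consider a finite W-game.
\begin{enumerate}
\item If every pair $(\omega,\lambda)$ has at least one solution, the game is solvable.
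\item If the game is solvable, whether the solution uses a slot $s$ does not depend on $\lambda_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\omega$ and draw $\lambda$ uniformly. Each of the $\prod_a|\U_a|$ configurations with state $\omega$ is a solution with probability $1/\prod_a|\U_a|$. So the mean number of solutions is one, which gives the first part. For the second, a solution that does not use $s$ remains a solution when $\lambda_s$ is changed.
\end{proof}

\begin{example}[Witsenhausen \cite{W71}]
\label{ex:W}
Take three agents, indexed modulo~$3$, with decisions in $\{0,1\}$, no Nature, and signals $\zeta_a(u)=u_{a-1}(1-u_{a+1})$. No signal is constant, so the model is not causal. To see that it is solvable, put $v_a=\lambda_{(a,0)}$. If the three $v_a$ are equal, then $v$ is a solution. Otherwise, $v_{a-1}=1$ and $v_{a+1}=0$ for some $a$, and we get a solution by replacing $v_a$ with $\lambda_{(a,1)}$. Lemma~\ref{le:basic} gives uniqueness.
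\end{example}

\subsection{Perfect recall and subjective causality}
\label{ss:subjective}

The following definition is adapted from~\cite{HDC20,HDC22}. It orders the agents of one player only, so it makes sense in noncausal games.

\begin{definition}
Player $p$ has \emph{perfect recall} if each configuration $h$ can be given an enumeration $a_1(h),\dots,a_m(h)$ of $\A^p$ with the following property. If $a=a_k(h)$ and $\zeta_a(h')=\zeta_a(h)$, then $a_j(h')=a_j(h)$ for $j\le k$, and each agent $a_j(h)$ with $j<k$ has the same signal and the same decision in $h'$ as in $h$.
\end{definition}

The integer $k$ and the list of the $k-1$ earlier slots and decisions then depend only on the slot $s=(a,\zeta_a(h))$. We call them the \emph{rank} and the \emph{past} of $s$. A player with a single agent always has perfect recall.

An \emph{interview} of player $p$ is a decision tree of the following kind. Each internal node carries a slot $(a,z)$ with $a\in\A^p$, and has one branch for each decision in $\U_a$. Every agent of $p$ appears exactly once on each path from the root to a leaf. We identify an interview with the set $e$ of the histories read along these paths. Each pure strategy agrees with exactly one history in $e$.

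\begin{definition}
\label{de:subjective}
Consider a solvable finite W-game and a player $p$. For a pure profile $\lambda^{-p}$ of the other players and a history $c$ of $p$, put
\begin{equation}
w(c\mid\lambda^{-p})=\sum\bigl\{\nu(h_\emptyset)\,;\ h\in\HH,\ c^p(h)=c,\ \lambda^{-p}\text{ agrees with }h\bigr\}.
\end{equation}
Player $p$ is \emph{subjectively causal} if, for every $\lambda^{-p}$, the vector $w(\cdot\mid\lambda^{-p})$ is a convex combination of indicator vectors of interviews.
\end{definition}

Let $w^p_\mu$ be the mean of $w(\cdot\mid\lambda^{-p})$ under a mixed profile $\mu$. By~\eqref{eq:Q},
\begin{equation}
\label{eq:marginal}
\QQ_\mu\{h\,;\ c^p(h)=c\}=w^p_\mu(c)\,x_c.
\end{equation}
Subjective causality thus says that, whatever her strategy, the player's history has the same law as in a randomly drawn interview.

\begin{example}
\label{ex:three}
Without Nature, $w(\cdot\mid\lambda^{-p})$ has entries $0$ and $1$. The condition then says that the histories that are possible against $\lambda^{-p}$ form one interview. If a single player owns the three agents of Example~\ref{ex:W}, it fails, because no slot is used by all configurations.

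By contrast, a player with at most two agents is subjectively causal in every solvable game. Indeed, fixing $\omega$ and $\lambda^{-p}$ leaves a solvable model for her agents, and solvable models with at most two agents are causal~\cite{W71,BW}. A player who owns two agents of Example~\ref{ex:W} is thus subjectively causal. She lacks perfect recall, since the signal~$0$ reveals no decision.
\end{example}

\section{Real-time protocols}
\label{se:protocols}

In~\S\ref{ss:protocols}, we define protocols. In~\S\ref{ss:rigidity}, we show that the lean and memoryless ones have a very special form.

\subsection{Definition of a protocol}
\label{ss:protocols}

We fix the players, the agents, the decision sets, the signal sets and $(\Omega,\nu)$, but not the mappings~$\zeta_a$. A \emph{population} is a mixed profile $\mu$ in which every pure strategy of every player has positive probability. For each player $p$ there is an unlimited supply of \emph{participants}. Each of them privately draws a pure strategy from $\mu^p$, independently of everything else.

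\begin{definition}
In a \emph{protocol}, an umpire carries out rounds $t=1,2,\dots$ as follows.
\begin{enumerate}
\item A state $\omega_t$ is drawn from $\nu$, independently of everything else, and shown to him.
\item He makes finitely many \emph{calls}, one after the other. In a call, he chooses a participant, new or not, and a slot $(a,z)$ of her player, where $a$ is an agent for whom she has not yet been called. She answers with her decision $\lambda_{(a,z)}$.
\item For each player $p$, he \emph{settles} one participant who has been called for all the agents in~$\A^p$. These participants leave. Their histories and $\omega_t$ form the record $R_t$.
\end{enumerate}
His choices may depend on all he has seen and on a private random seed, but not on $\mu$. Every round must end almost surely, for every population. The protocol is \emph{deterministic} if it uses no seed. The \emph{backlog} $B_T$ is the number of participants who have been called but not settled by the end of round $T$.
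\end{definition}

\begin{definition}
A protocol is \emph{memoryless} if, for every population, the records $R_1,R_2,\dots$ are independent and identically distributed. It is \emph{lean} if, for every population, $B_T/T\to0$ in probability. It \emph{realizes} a W-game if it is lean and memoryless, and if its records are almost surely configurations of that game.
\end{definition}

A participant who is abandoned counts in the backlog forever. Note also that the definition of realization does not prescribe the law of the records.

We will use two elementary facts. First, given all that the umpire has seen, the strategies of the participants are independent, and each has the law $\mu^p$ conditioned on her own answers. Second, call \emph{transcript} the list of states, calls and answers up to the end of round $T$. Given the seed, a transcript that the protocol can produce has probability
\begin{equation}
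\label{eq:transcript}
b\prod_{t=1}^T\nu(\omega_t)\,x^{R_t},\qquad\text{with}\quad \kappa^{B_T}\le b\le1.
\end{equation}
Here $b$ is the contribution of the unsettled participants, and $\kappa>0$ is the least probability of a pure strategy in $\mu$.

\subsection{Rigidity of lean and memoryless protocols}
\label{ss:rigidity}

A nonnegative function $M$ on records is \emph{consistent} if
\begin{equation}
\label{eq:consistent}
\sum\{M(r)\,;\ r\text{ has state }\omega\text{ and agrees with }\lambda\}=1
\end{equation}
for all states $\omega$ and pure profiles $\lambda$. For each state, this is the condition that defines the logically consistent classical processes of~\cite{BW}. It implies that $M\le1$.

\begin{theorem}
\label{th:rigidity}
For every lean and memoryless protocol, there is a consistent function $M$ such that, for every population $\mu$ and every record $r$ with state $\omega$,
\begin{equation}
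\label{eq:form}
\PP_\mu(R_t=r)=\nu(\omega)\,M(r)\,x^r,\qquad x=x(\mu).
\end{equation}
If the protocol is deterministic, then $M$ is the indicator function of the set of configurations of a solvable W-game, which the protocol therefore realizes.
\end{theorem}

\begin{proof}
Let $\Pi_\mu$ be the common law of the records under $\mu$. There are three steps.
\medskip

\noindent$\bullet$ We compare two populations $\mu$ and $\mu'$, with vectors $x$ and $x'$. Put $\ell(r)=\log(x^r/x'^r)$. By~\eqref{eq:transcript}, the two laws of the seed and the transcript are equivalent, and their log-likelihood ratio is
\[
\mathcal{L}_T=\sum_{t=1}^T\ell(R_t)+O(B_T).
\]
In particular, $\Pi_\mu$ and $\Pi_{\mu'}$ have the same support. On it, put $k=\log(\Pi_\mu/\Pi_{\mu'})$. Let $\bar\ell$ and $\bar k$ be the means of $\ell$ and $k$ under $\Pi_\mu$. For $\delta>0$, consider the event
\[
E_T=\Bigl\{\mathcal{L}_T\le T(\bar\ell+\delta)\ \text{ and }\ \sum_{t=1}^Tk(R_t)\ge T(\bar k-\delta)\Bigr\}.
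\]
By leanness and the law of large numbers, $\PP_\mu(E_T)\to1$. The first condition gives $\PP_{\mu'}(E_T)\ge e^{-T(\bar\ell+\delta)}\PP_\mu(E_T)$. Under $\mu'$, the variables $e^{k(R_t)}$ are independent with mean one. So the second condition and Markov's inequality give $\PP_{\mu'}(E_T)\le e^{-T(\bar k-\delta)}$. Letting $T\to\infty$ and then $\delta\to0$, we get $\bar k\le\bar\ell$.
\medskip

\noindent$\bullet$ We show that this inequality forces~\eqref{eq:form}. Keep $\mu'$ fixed, and define
\[
W(r)=\Pi_{\mu'}(r)/x'^r,\qquad F(\mu)=\sum_rW(r)\,x(\mu)^r.
\]
For every population $\mu$, the first step and Jensen's inequality give
\begin{equation}
\label{eq:jensen}
0\le\bar\ell-\bar k=\sum_{r\,;\,W(r)>0}\Pi_\mu(r)\log\frac{W(r)\,x^r}{\Pi_\mu(r)}\le\log F(\mu).
\end{equation}
By continuity, $F(\lambda)\ge1$ for every pure profile $\lambda$. Now $F$ is linear in the strategy of each player. Hence $F(\mu')$, which equals $1$, is an average of all the $F(\lambda)$ with positive weights. It follows that all the $F(\lambda)$ equal $1$, and that $F$ is identically $1$.

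So equality holds in~\eqref{eq:jensen}, and strict concavity gives $\Pi_\mu(r)=W(r)x^r$. Put $M(r)=W(r)/\nu(\omega)$. The state of $R_t$ has law $\nu$, so the sum of $M(r)x^r$ over the records with a given state equals $1$ for every population. Letting $\mu$ tend to a pure profile, we obtain~\eqref{eq:consistent}.
\medskip

\noindent$\bullet$ Suppose that the protocol is deterministic. The transcript then determines the records, so the observed records are at least as likely as the observed transcript. By~\eqref{eq:transcript} and~\eqref{eq:form}, this reads $\prod_{t\le T}M(R_t)\ge\kappa^{B_T}$. Leanness and the law of large numbers give $\EE_\mu\log M(R_1)\ge0$. Since $M\le1$, we conclude that $M$ takes only the values $0$ and $1$.

Apply~\eqref{eq:consistent} to the profile in which each agent $a$ answers $u_a$ at all his slots. There is exactly one family of signals $(z_a)_{a\in\A}$ such that $M(\omega,(z_a,u_a)_{a\in\A})=1$, and we define $\zeta_a(\omega,u)=z_a$. Then $M$ is the indicator function of the configurations of a W-game, and~\eqref{eq:consistent} says that this game is solvable.
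\end{proof}

Neither hypothesis can be dropped. With a single agent, \eqref{eq:consistent} and~\eqref{eq:form} imply that the law of his signal does not depend on $\mu$. An umpire can make it depend on $\mu$ by using as the signal the answer given in the previous round, which is lean but not memoryless. He can also use the answer of an extra participant whom he abandons, which is memoryless but not lean.

\section{The real-time equivalence theorem}
\label{se:main}

We prove that solvability and subjective causality are necessary in~\S\ref{ss:necessity}. We construct a protocol under perfect recall in~\S\ref{ss:relay}, and in the general case in~\S\ref{ss:sufficiency}. These results are put together in~\S\ref{ss:theorem}.

\subsection{Solvability and subjective causality are necessary}
\label{ss:necessity}

\begin{proposition}
\label{pr:necessity}
If a protocol realizes a finite W-game, then the game is solvable, the records have the law $\QQ_\mu$ for every population $\mu$, and every player is subjectively causal.
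\end{proposition}

\begin{proof}
The function $M$ of Theorem~\ref{th:rigidity} vanishes outside the configurations. By~\eqref{eq:consistent}, every pair $(\omega,\lambda)$ has a solution, so the game is solvable by Lemma~\ref{le:basic}. Each configuration is the only solution of some pair, so~\eqref{eq:consistent} gives $M=1$ on $\HH$. The records thus have the law $\QQ_\mu$.

Fix a player $p$ and a population $\mu$. We show that $w^p_\mu$ is in the convex hull of the indicator vectors of her interviews. This is enough, because the hull is closed and $\mu$ can tend to any pure profile. Suppose that $w^p_\mu$ is outside the hull. All the $x_c$ are positive, so there is a function $\phi$ on her histories such that
\[
\delta=\sum_c\phi(c)\,x_c\,w^p_\mu(c)-\max_e\sum_{c\in e}\phi(c)\,x_c>0.
\]
Let $v$ be the list of calls and answers of a participant so far. Let $V(v)$ be the largest conditional expectation of $\phi$ over all the ways of completing her interview. Then $V(\emptyset)$ is the maximum above, $V=\phi$ on complete histories, and no call increases $V$ in conditional expectation.

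Let $J_n$ be the sum of $V(v)-V(\emptyset)$ over the participants of player $p$, settled or not, after the $n$th call of the protocol. This is a supermartingale with bounded increments and $J_0=0$. By the Azuma--Hoeffding inequality, $\limsup_nJ_n/n\le0$ almost surely.

At the end of round $T$, the number $n$ of calls lies between $T$ and $|\A|(T+B_T)$, and
\[
J_n=\sum_{t=1}^T\bigl(\phi(c^p(R_t))-V(\emptyset)\bigr)+O(B_T).
\]
By~\eqref{eq:marginal} and leanness, $J_n/T\to\delta$ in probability. So $J_n/n\ge\delta/(2|\A|)$ with probability tending to one, a contradiction.
\end{proof}

\subsection{The relay protocol under perfect recall}
\label{ss:relay}

\begin{lemma}
\label{le:table}
Consider a solvable finite W-game. Let the entries $\lambda_s$ of a pure profile be independent with laws $\pi_s$, and let $\omega$ be drawn independently from $\nu$. Then the solution equals $h$ with probability $\nu(h_\emptyset)\prod_a\pi_{(a,\zeta_a(h))}(h_a)$. Given the solution, the entries at the slots that it does not use are still independent with laws $\pi_s$.
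\end{lemma}

\begin{proof}
By solvability, the solution is $h$ if and only if $\omega=h_\emptyset$ and $\lambda_{(a,\zeta_a(h))}=h_a$ for all $a$. This event involves no other entry.
\end{proof}

Suppose that the game is solvable and that all players have perfect recall. We ignore the slots that no configuration uses. The \emph{relay protocol} keeps one participant, the \emph{occupant}, at each slot.
\begin{itemize}
\item \emph{Start.} For each slot $s$, the umpire calls new participants along the slots in the past of~$s$, until one of them gives the decisions in that past. She becomes the occupant of $s$ and is called at $s$. The others are abandoned.
\item \emph{Settlement.} The answers of the occupants at their slots form a pure profile, the \emph{table}. In round $t$, let $h_t$ be the solution for $\omega_t$ and the table. For each player, let $s_1,\dots,s_m$ be her slots used by $h_t$, in order of rank. The occupant of $s_m$ is settled.
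\item \emph{Relay.} In the next round, the occupant of $s_k$ moves to $s_{k+1}$ for each $k<m$, and a newcomer occupies $s_1$. Each of them is called at her new slot. The other entries of the table are kept.
\end{itemize}

\begin{proposition}
\label{pr:relay}
The relay protocol is deterministic and realizes any solvable finite W-game in which all players have perfect recall. Its backlog is almost surely finite and does not depend on~$T$. It is at most $N-|P|$ if every player has a single agent.
\end{proposition}

\begin{proof}
The start ends almost surely, because populations have full support. It abandons nobody if all pasts are empty. Afterwards, each round brings in and settles one participant per player. This proves the claims on the backlog.

When a participant is called as the occupant of $s$, her earlier calls and answers are exactly the past of $s$. This is true at the start. It is preserved by the relay, because the past of $s_{k+1}$ is the past of $s_k$ followed by $s_k$ and the entry of the table at $s_k$. Hence the settled participant of player $p$ has the history $c^p(h_t)$, and $R_t=h_t$.

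It also follows that each new entry at $s$ has, given everything seen before, the law
\[
\beta_s(u)=\mu^p(\lambda_s=u\mid\lambda^p\text{ agrees with the past of }s).
\]
We claim that, given $h_1,\dots,h_{t-1}$, the table of round $t$ has the law $\bigotimes_s\beta_s$. This holds for $t=1$. If it holds for $t$, Lemma~\ref{le:table} shows that the entries not used by $h_t$ keep their product law given $h_1,\dots,h_t$. The other entries are drawn afresh, so the claim holds for $t+1$.

By the claim and Lemma~\ref{le:table}, the $h_t$ are independent, with the common law
\begin{equation}
\label{eq:Qbeta}
\QQ_\beta(h)=\nu(h_\emptyset)\prod_{a\in\A}\beta_{(a,\zeta_a(h))}(h_a).
\end{equation}
Thus the protocol is memoryless.
\end{proof}

The product in~\eqref{eq:Qbeta} telescopes, player by player, to $x^h$. This is the computation in Kuhn's theorem, and $\beta$ is the behavioral profile that Kuhn's theorem associates with $\mu$.

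\subsection{Solvability and subjective causality are sufficient}
\label{ss:sufficiency}

Without perfect recall, a table assembled from different participants loses the correlations in~$\mu^p$, so we need another construction. We will produce configurations in long blocks. A first procedure wastes few participants, usually succeeds, and gives no block more than its due probability. A second procedure is costly but rarely needed, and supplies exactly the missing probability.

In this subsection, the game is solvable and every player is subjectively causal. Let $\cC$ be the set of the histories, of all players, that occur in some configuration. Let $\cE$ be the set of the interviews, of all players, that are contained in $\cC$. We restrict the vectors $x(\mu)$ to $\cC$, and put
\[
X=\{x(\mu)\,;\ \mu\text{ a mixed profile}\},\qquad K=\aff(X)\cap\RR_+^{\cC},\qquad \QQ_x(h)=\nu(h_\emptyset)\,x^h.
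\]
The set $X$ is a product of polytopes, one per player. The identities
\begin{equation}
\label{eq:identities}
\sum_{c\in e}x_c=1\quad(e\in\cE),\qquad\sum_{h\in\HH}\QQ_x(h)=1
\end{equation}
hold on $X$ and are affine in the coordinates of each player. So they hold on the affine hull $\aff(X)$.

Let $y\in X$ have positive coordinates, and let $m_c>0$ be the probability under $\QQ_y$ that the history $c$ occurs. By subjective causality and~\eqref{eq:marginal}, there are weights $\alpha_e\ge0$, depending on~$y$, such that
\begin{equation}
\label{eq:alpha}
\sum_{e\in\cE}\alpha_e=|P|,\qquad\sum_{e\ni c}\alpha_e\,y_c=m_c\quad(c\in\cC).
\end{equation}
In particular, each $c\in\cC$ belongs to some $e\in\cE$. Therefore $K$ is a polytope contained in $[0,1]^{\cC}$.

\begin{lemma}
\label{le:block}
For every $\tau>0$ there is an integer $L_0(\tau)$ with the following property. Let $y\in X$ satisfy $\min_cy_c\ge\tau$, let $L\ge L_0(\tau)$, and put $\eps=L^{-1/40}$. There is a randomized procedure, depending only on $y$ and $L$, that interviews at most $(1+\eps)|P|L+|\cE|$ new participants. It then either fails, or groups $|P|L$ of them into a sequence $\bh\in\HH^L$ of configurations. Moreover:
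\begin{enumerate}
\item there are polynomials $f_\bh$, with $0\le f_\bh<1$ on $K$, such that, for every population with vector $x$, the output is $\bh$ with probability $\QQ_x^{\otimes L}(\bh)f_\bh(x)$;
\item if $\|x-y\|_\infty\le(\log L)^{1/4}/\sqrt L$, the probability of failure is at most $4\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
All implied constants depend only on the game and on $\tau$, and $L$ is taken large in terms of them. There are five steps.
\medskip

\noindent$\bullet$ We show that interviews in the proportions $\alpha$ carry the same Fisher information as one configuration. Let $\VV$ be the direction of $\aff(X)$, with the inner product
\[
\ip{v}{v'}=\sum_cm_c\,v_cv'_c/y_c^2
\]
and the norm $|\cdot|$. Define $\sigma_c\in\VV$ by $\ip{\sigma_c}{v}=v_c/y_c$, and put $\sigma_h=\sum_p\sigma_{c^p(h)}$. These vectors have norm $O(1)$. By~\eqref{eq:identities},
\[
\sum_h\QQ_y(h)\prod_{p\in P}\bigl(1+\ip{\sigma_{c^p(h)}}{v}\bigr)=1\qquad(v\in\VV).
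\]
The terms of degree one in $v$ show that $\sigma_h$ has mean $\sum_cm_c\sigma_c=0$ under $\QQ_y$. The terms of degree two show that the sum of the cross terms in $\ip{\sigma_h}{v}^2$ has mean zero. So $\ip{\sigma_h}{v}^2$ has mean $\sum_cm_c\ip{\sigma_c}{v}^2=|v|^2$, that is, $\sigma_h$ has covariance $\Id$.

Under $y$, an interview $e$ ends at $c\in e$ with probability $y_c$. The resulting vector $\sigma_c$ is centered, because $\sum_{c\in e}v_c=0$ on $\VV$. By~\eqref{eq:alpha}, its covariance $\Gamma_e$ satisfies $\sum_e\alpha_e\Gamma_e=\Id$.
\medskip

\noindent$\bullet$ We construct a coupling under $y$. Let $D$ be the list of histories obtained by running each interview $e$ independently $\lceil(1+\eps)L\alpha_e\rceil$ times. Let $\bH$ have the law $\QQ_y^{\otimes L}$. Let $G$ be a centered Gaussian vector with covariance $\eps\Id$, independent of $\bH$. Write $n_c(D)$ and $n_c(\bH)$ for the numbers of occurrences of the history $c$, and put
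\[
S_D=\frac1{\sqrt L}\sum_cn_c(D)\sigma_c,\qquad S_\bH=\frac1{\sqrt L}\sum_cn_c(\bH)\sigma_c,\qquad d_c=n_c(D)-n_c(\bH).
\]
Both $S_\bH$ and $S_D$ are sums of $O(L)$ independent centered vectors of norm $O(L^{-1/2})$. Their covariances are $\Id$ and $(1+\eps)\Id+\Gamma$, where $\Gamma$ is positive semidefinite and $O(1/L)$. By Theorem~\ref{th:yurinskii}, each can be coupled with a Gaussian vector of the same covariance, to within $3L^{-1/8}$, outside an event of probability $O(L^{-1/8}\log L)$.

Take $G$ independent of both $\bH$ and its Gaussian partner. Add to this partner the vector $G$ and an independent Gaussian vector of covariance $\Gamma$. The sum has the law of the partner of $S_D$, and we draw $D$ conditionally on it. This defines a joint law of $(D,\bH,G)$, with expectation denoted by $\EE$. Consider the event
\[
E=\bigl\{|S_D-S_\bH-G|\le L^{-1/9}\ \text{ and }\ |d_c-\eps Lm_c|\le\sqrt L/\eps\ \text{ for all }c\in\cC\bigr\}.
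\]
By~\eqref{eq:alpha}, $d_c$ has mean $\eps Lm_c+O(1)$. The coupling, together with Hoeffding's inequality for $n_c(D)$ and for $n_c(\bH)$, shows that $E$ has probability at least $1-L^{-1/9}$. On $E$, we have
\begin{equation}
\label{eq:onE}
d_c\ge\eps Lm_c/2>0,\qquad|S_D-S_\bH|=O(1/\eps),
\end{equation}
where the second bound uses $\sum_cm_c\sigma_c=0$.
\medskip

\noindent$\bullet$ We define the procedure. The umpire runs the interviews on actual participants and observes $D$. With his seed, he draws $(\bH,G)$ from the conditional law given $D$ in the coupling. If $E$ holds, he outputs $\bH$ with probability $1/(1+3\eps)$. In all other cases he fails. Since $d_c>0$ on $E$, he has the participants that $\bH$ requires.

For a population with vector $x$, the law of $(D,\bH,G)$ has the density $\prod_c(x_c/y_c)^{n_c(D)}$ with respect to the coupling. So the output is $\bh$ with probability $\QQ_x^{\otimes L}(\bh)f_\bh(x)$, where
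\begin{equation}
\label{eq:f}
f_\bh(x)=\frac{\EE[\rho(x)\mathbf 1_E\mid\bH=\bh]}{1+3\eps},\qquad\rho(x)=\prod_c(x_c/y_c)^{d_c}.
\end{equation}
By~\eqref{eq:onE}, $f_\bh$ is a polynomial, and it is nonnegative on $K$.
\medskip

\noindent$\bullet$ We bound $f_\bh$ on the whole of $K$. For $x\in K$, put $\theta=\sqrt L(x-y)\in\VV$. We claim that, on $E$,
\begin{equation}
\label{eq:domination}
\rho(x)\le(1+\eps)\exp\bigl(\ip\theta G-\eps|\theta|^2/2\bigr)+\eps.
\end{equation}
If some $x_c$ is zero, then $\rho(x)=0$. Otherwise, put $\xi_c=x_c/y_c-1\in(-1,1/\tau]$. Then $L\sum_cm_c\xi_c^2=|\theta|^2$ and
\begin{equation}
\label{eq:logrho}
\log\rho(x)=\ip\theta{S_D-S_\bH}-\sum_cd_c\bigl(\xi_c-\log(1+\xi_c)\bigr).
\end{equation}

Suppose first that $|\theta|\ge\eps^{-3}$. There is $\gamma>0$ such that $\xi-\log(1+\xi)\ge2\gamma\xi^2$ on $(-1,1/\tau]$. By~\eqref{eq:onE} and~\eqref{eq:logrho},
\[
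\log\rho(x)\le O(|\theta|/\eps)-\gamma\eps|\theta|^2\le-|\theta|\le-\eps^{-3},
\]
so that $\rho(x)\le\eps$.

Suppose now that $|\theta|\le\eps^{-3}$, so that $\xi_c=O(\eps^{-3}L^{-1/2})$. In~\eqref{eq:logrho}, we replace $S_D-S_\bH$ with $G$, then $\xi_c-\log(1+\xi_c)$ with $\xi_c^2/2$, then $d_c$ with $\eps Lm_c$. This gives
\[
\log\rho(x)=\ip\theta G-\eps|\theta|^2/2+O\bigl(\eps^{-3}L^{-1/9}+\eps^{-9}L^{-1/2}+\eps^{-7}L^{-1/2}\bigr).
\]
The error is $o(\eps)$, because $\eps^{-4}=L^{1/10}$ and $\eps^{-10}=L^{1/4}$. This proves~\eqref{eq:domination}.

The exponential in~\eqref{eq:domination} has mean one and is independent of $\bH$. By~\eqref{eq:f}, we get $f_\bh\le(1+2\eps)/(1+3\eps)<1$ on $K$.
\medskip

\noindent$\bullet$ We bound the probability of failure. One run of the interview $e$ contributes the factor $1+\sum_{c\in e}y_c\xi_c^2=1+\ip\theta{\Gamma_e\theta}/L$ to the second moment of the density $\prod_c(x_c/y_c)^{n_c(D)}$. This second moment is therefore at most $\exp(\EE\ip\theta{S_D}^2)\le\exp(2|\theta|^2)$. By the Cauchy--Schwarz inequality, the procedure fails under $x$ with probability at most
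\[
3\eps+L^{-1/18}\exp(|\theta|^2).
\]
If $\|x-y\|_\infty\le(\log L)^{1/4}/\sqrt L$, then $|\theta|^2=O(\sqrt{\log L})$, and this bound is at most $4\eps$.
\end{proof}

\begin{proposition}
\label{pr:sufficiency}
A solvable finite W-game in which every player is subjectively causal is realized by a randomized protocol such that $B_T/T\to0$ almost surely, for every population.
\end{proposition}

\begin{proof}
We may take $L_0$ nonincreasing. We first produce a stream of configurations, each with its own participants, and then use it to serve the rounds. Let $x$ be the vector of the unknown population.
\medskip

\noindent$\bullet$ The stream consists of blocks of lengths $L_k=\lceil\exp\sqrt k\,\rceil$, each built from new participants. To build a block of length $L$, the umpire first runs each interview in $\cE$ on $\lceil L/(\log L)^{1/4}\rceil$ participants, whom he abandons. He estimates each $x_c$ by its frequency in one fixed interview containing $c$. He takes a point $y\in X$ closest to this estimate in the norm $\|\cdot\|_\infty$, and puts $\tau=\min_cy_c$. If $\tau>0$ and $L\ge L_0(\tau)$, he applies the procedure of Lemma~\ref{le:block}. Otherwise he declares a failure, and we put $f_\bh=0$.
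\medskip

\noindent$\bullet$ After a failure, he proceeds as follows. Each polynomial $1-f_\bh$ is positive on $K$, which is the polytope defined in $\aff(X)$ by the inequalities $x_c\ge0$. By Theorem~\ref{th:handelman}, there are finitely many coefficients $q_{\bh,n}\ge0$, indexed by sequences $\bh$ and by vectors $n$ of nonnegative integers, such that
\[
\QQ_x^{\otimes L}(\bh)\bigl(1-f_\bh(x)\bigr)=\sum_nq_{\bh,n}\prod_cx_c^{n_c}\qquad(x\in K).
\]
The umpire draws a pair $(\bh,n)$ with probability proportional to $q_{\bh,n}$. For each $c$, he runs an interview containing $c$ on $n_c$ new participants. He accepts $\bh$ if each of these runs ends at the intended history, and starts again otherwise. Since all the $x_c$ are positive, this stops almost surely. The accepted sequence has a law proportional to $\QQ_x^{\otimes L}(\bh)(1-f_\bh(x))$. He then obtains each history that $\bh$ requires by repeating an interview on new participants until that history occurs.

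Given $y$, the probability of failure is $\sum_\bh\QQ_x^{\otimes L}(\bh)(1-f_\bh(x))$, which is the normalizing constant of this law. So the block equals $\bh$ with probability
\[
\QQ_x^{\otimes L}(\bh)f_\bh(x)+\QQ_x^{\otimes L}(\bh)\bigl(1-f_\bh(x)\bigr)=\QQ_x^{\otimes L}(\bh).
\]
The blocks are independent. Hence the stream consists of independent configurations with the exact law $\QQ_x$.
\medskip

\noindent$\bullet$ We count the participants. The distance from $y$ to $x$ is at most twice the error of the estimate. By Hoeffding's inequality, it exceeds $(\log L)^{1/4}/\sqrt L$ with probability at most $2|\cC|\exp(-(\log L)^{1/4}/2)$. When it does not, and $L$ is large, we have $\tau\ge\min_cx_c/2$ and $L\ge L_0(\tau)$. So, for large $k$, block $k$ fails with probability at most
\[
2|\cC|\exp(-k^{1/8}/2)+4\exp(-\sqrt k/40).
\]
This is summable. Almost surely, only finitely many blocks fail, and each of them uses finitely many participants. Every other block uses $|P|L_k+o(L_k)$ participants. Also, $L_k=o(L_1+\dots+L_{k-1})$, because $L_{k+1}/L_k\to1$. Hence, almost surely, producing the first $T$ configurations of the stream takes $|P|T+o(T)$ participants.
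\medskip

\noindent$\bullet$ In round $t$, the umpire settles the first unused configuration of the stream whose state is~$\omega_t$, and builds new blocks only when there is none. The subsequences of the stream with the different states $\omega$ are independent sequences of independent draws from $\QQ_x(\cdot\mid h_\emptyset=\omega)$. They are also independent of $(\omega_t)_{t\ge1}$. So the records are independent with law $\QQ_x$. The states in the stream and the $\omega_t$ have the same law $\nu$. By the strong law of large numbers, the first $T$ rounds are therefore served from the first $T+o(T)$ configurations of the stream. Thus $B_T=o(T)$ almost surely.
\end{proof}

\subsection{The equivalence theorem for finite games in intrinsic form}
\label{ss:theorem}

\begin{theorem}
\label{th:main}
For a finite W-game, the following statements are equivalent:
\begin{enumerate}
\item[(a)] some protocol, possibly randomized, realizes the game;
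\item[(b)] the game is solvable and every player is subjectively causal.
\end{enumerate}
When they hold, every protocol that realizes the game produces records with law $\QQ_\mu$, for every population $\mu$. In addition:
\begin{enumerate}
\item[(i)] if the game is solvable and all players have perfect recall, it is realized by a deterministic protocol whose backlog is constant in time;
\item[(ii)] the game is realized by a protocol with zero backlog if and only if it is causal.
\end{enumerate}
\end{theorem}

\begin{proof}
Everything except (ii) follows from Propositions~\ref{pr:necessity}, \ref{pr:relay} and~\ref{pr:sufficiency}.

If the game is causal, the umpire takes one new participant per player in each round, and calls the agents in the causal order. Conversely, if $B_1=0$ almost surely, the first round has exactly one call for each agent. Given the seed, each state and each sequence of answers has positive probability. So there is a value of the seed for which all of them lead to a configuration. For this value, the next agent and his signal are functions of the state and of the earlier decisions.
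\end{proof}

By Example~\ref{ex:three}, Witsenhausen's model can be realized when its agents are divided among three players or among two, but not when they all belong to one player.

\begin{corollary}
\label{co:single}
Suppose that every player has a single agent. The laws of lean and memoryless protocols are exactly the laws~\eqref{eq:form} with $M$ consistent. The laws of the deterministic ones are exactly those of solvable W-games. All these laws can be obtained with backlog at most $N-|P|$.
\end{corollary}

\begin{proof}
In view of Theorem~\ref{th:rigidity} and Proposition~\ref{pr:relay}, it remains to treat an arbitrary consistent~$M$. Keep one occupant at every slot. Among the records with state $\omega_t$ that agree with the table, settle $r$ with probability $M(r)$, and replace the occupants who leave. This is possible by~\eqref{eq:consistent}. The probability of choosing $r$ depends on the table only through the slots of $r$. So the proofs of Lemma~\ref{le:table} and Proposition~\ref{pr:relay} apply, with the extra factor $M(r)$.
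\end{proof}

\section{Equilibria in real time under perfect recall}
\label{se:equilibria}

So far, participants have followed strategies drawn in advance. We now let them choose. We consider a solvable finite W-game in which all players have perfect recall, with payoffs $j^p:\HH\to\RR$. As in~\S\ref{ss:relay}, we ignore the slots that no configuration uses.

The \emph{relay game} is the relay protocol with the following rules. The first occupants are simply placed at their slots and inherit the corresponding pasts, like the initial generation of an overlapping-generations model. Each configuration $h_t$ is published at the end of round~$t$. A participant observes the published configurations and her own calls and answers, and may use all of this in choosing an answer. A participant of player $p$ who is settled in round $t$ receives $j^p(h_t)$, without discounting. This is an infinite game in extensive form, in ordinary discrete time.

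Following Selten~\cite{Selten}, we fix \emph{trembles} $\eta_{s,u}>0$ with $\sum_u\eta_{s,u}<1$. A strategy is \emph{feasible} if it always gives probability at least $\eta_{s,u}$ to the answer $u$ at the slot $s$. Let $\beta=(\beta_s)_s$ be a feasible behavioral profile, and let $\QQ_\beta$ be as in~\eqref{eq:Qbeta}. For a slot $s=(a,z)$ of player $p$, let $[s]$ be the set of configurations that use $s$, and put $[s,u]=[s]\cap\{h_a=u\}$. By Lemma~\ref{le:basic},
\begin{equation}
\label{eq:split}
\QQ_\beta([s,u])=\beta_s(u)\,\QQ_\beta([s])>0.
\end{equation}
We put $V_\beta(s,u)=\EE_{\QQ_\beta}\bigl[j^p\bigm|[s,u]\bigr]$. The profile $\beta$ is an \emph{$\eta$-equilibrium} of the W-game if $\beta_s(u)>\eta_{s,u}$ only when $u$ maximizes $V_\beta(s,\cdot)$. These are the equilibria of the perturbed agent normal form. They exist by Kakutani's theorem, and their limits as $\eta\to0$ are the perfect equilibria in Selten's sense.

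\begin{theorem}
\label{th:equilibria}
Consider a solvable finite W-game in which all players have perfect recall, with positive trembles $\eta$ and a feasible behavioral profile $\beta$. Suppose that all the participants of the relay game but one follow $\beta$.
\begin{enumerate}
\item Whatever her strategy, the remaining participant is almost surely settled. Whenever she answers $u$ at a slot $s$, the next configuration that uses $s$ has the law $\QQ_\beta(\cdot\mid[s,u])$, given all that she has observed.
\item The profile $\beta$ is an $\eta$-equilibrium of the W-game if and only if no participant, at any of her calls, can raise her conditional expected payoff by leaving $\beta$ for another feasible strategy.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent$\bullet$ The slot that the participant occupies is determined by the published configurations. Her answers depend only on these, on her earlier answers and on her private randomization. We can therefore repeat the induction in the proof of Proposition~\ref{pr:relay}, applying Lemma~\ref{le:table} with a Dirac law at her slot. It shows that, given her observations, the other entries of the table are independent with the laws prescribed by $\beta$.

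Suppose that she answers $u$ at $s$, and let $\beta'$ be $\beta$ with $\beta_s$ replaced by the Dirac law at $u$. Until $s$ is used, each round has the conditional law $\QQ_{\beta'}$. On $[s]$, this law is carried by $[s,u]$, where it equals $\QQ_\beta/\beta_s(u)$. By~\eqref{eq:split}, each round uses $s$ with probability $\QQ_\beta([s])>0$, and the first one that does has the law $\QQ_\beta(\cdot\mid[s,u])$. She is then settled or moves up one rank. This proves the first part.
\medskip

\noindent$\bullet$ Put $V_\beta(s)=\sum_u\beta_s(u)V_\beta(s,u)$. By~\eqref{eq:split}, this is the mean of $j^p$ given $[s]$. If $s$ has the last rank, the answer $u$ yields $V_\beta(s,u)$ by the first part. Otherwise, consider the slots $s'$ whose past is the past of $s$ followed by $(s,u)$. By perfect recall, the sets $[s']$ partition $[s,u]$. So she moves to $s'$ with probability $\QQ_\beta([s']\mid[s,u])$, and
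\[
V_\beta(s,u)=\sum_{s'}\QQ_\beta\bigl([s']\bigm|[s,u]\bigr)\,V_\beta(s').
\]
By backward induction on the rank, answering $u$ at $s$ and then following $\beta$ yields $V_\beta(s,u)$, whatever she has observed. If $\beta$ is an $\eta$-equilibrium, the same induction shows that no feasible strategy yields more than $V_\beta(s)$ from a call at $s$. If it is not, the equilibrium condition fails at some slot. The first occupant of that slot gains by moving probability to a maximizer at her first call.
\end{proof}

\begin{example}
In Example~\ref{ex:W}, let each agent be a player, and read $0$ as ``work'' and $1$ as ``shirk''. Agent $a$ gains $1$ if agent $a+1$ works, and pays a cost $g\in(2/3,1)$ if he works himself. Consider the rule that works on signal $0$ and shirks on signal $1$, up to small trembles. On signal~$1$, agent $a$ knows that $a+1$ works, so shirking is strictly better. On signal $0$, working yields about $1-g$, whereas shirking makes $a+1$ shirk and yields about $0$. So the rule is an $\eta$-equilibrium. By Theorem~\ref{th:equilibria}, it is an equilibrium of the relay game, in which almost everybody works and only three participants wait between rounds.

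In no causal model with these agents, decisions and payoffs, whatever its Nature, does everybody work with probability one in a Nash equilibrium (compare~\cite{DE}). Indeed, in every play some agent $a$ is called after $a+1$. For one of the agents, this happens with probability at least $1/3$. By always shirking, he would obtain at least $1/3>1-g$.
\end{example}

\section{Discussion}

Witsenhausen introduced solvability to make the closed-loop equations well posed, and causality to give them a meaning in time. For finite models, we have shown that solvability has a meaning in time of its own. It is forced on any deterministic umpire who produces independent and identically distributed plays with a sublinear backlog. Together with subjective causality, it is sufficient for a randomizing umpire to do so. What is needed is a time order for each player, and these orders do not have to fit into a common one.

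For finite solvable games with perfect recall, this addresses two directions named in~\cite{HDC20}. Every such game, causal or not, is the steady state of a game on an infinite tree. Its perfect equilibria are the limits of the stationary equilibria of that game as the trembles vanish, and optimality is checked by backward induction along each player's own order.

No signal travels backward in time in our protocols. The umpire merely decides who has played with whom after he has heard the answers. By Corollary~\ref{co:single}, the statistics of every finite classical process without causal order can be reproduced in this way, with only a bounded number of answers unused at any time. A test of causal order based on such statistics must therefore rule out this kind of regrouping.

Our results have limits. They concern finite sets and exact independence of the plays. Proposition~\ref{pr:sufficiency} is an existence result, with no claim on computation time, expected backlog or incentives. We do not know whether subjective causality always allows a backlog that does not grow. Theorem~\ref{th:equilibria} uses positive trembles and the absence of discounting: the mean wait at a slot $s$ is $1/\QQ_\beta([s])$ rounds, which is long off the equilibrium path. Continuous signals, for which no finite table exists, call for other methods.

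\appendix

\section{Background on Gaussian coupling and positive polynomials}
\label{se:appendix}

The two results below are used only in~\S\ref{ss:sufficiency}.

\begin{theorem}[{Yurinskii's coupling; see \cite[Chapter~10, Theorem~10]{Pollard}}]
\label{th:yurinskii}
Let $S$ be a finite sum of independent centered random vectors $Y_i$ in $\RR^d$, with finite third moments. Let $\delta>0$, and put $B=d\,\delta^{-3}\sum_i\EE|Y_i|^3$. On a suitable extension of the probability space, there is a centered Gaussian vector $S'$, with the same covariance as $S$, such that
\[
\PP(|S-S'|>3\delta)\le C_0\,B\,\bigl(1+|\log B|/d\bigr),
\]
where $C_0$ is a universal constant.
\end{theorem}

In Lemma~\ref{le:block}, we take $\delta=L^{-1/8}$, so that $B=O(L^{-1/8})$.

\begin{theorem}[Handelman \cite{Handelman}]
\label{th:handelman}
Let $g_1,\dots,g_m$ be affine functions on a finite-dimensional real affine space. Suppose that $K=\{g_1\ge0,\dots,g_m\ge0\}$ is compact with nonempty interior. Then every polynomial that is strictly positive on $K$ is a finite combination, with nonnegative coefficients, of products $g_1^{n_1}\cdots g_m^{n_m}$.
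\end{theorem}

In Proposition~\ref{pr:sufficiency}, the affine space is $\aff(X)$. There, $K$ has nonempty interior because it contains the convex set $X$.

\end{document}
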